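\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\GRE}{GRE}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\eps}{\bm{\epsilon}}

\title{\bf A Short Proof of the Prediction Error Bound for High-dimensional (Group) Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Huo showed that adversarial training under $\ell_\infty$-perturbation has prediction error of order $s\log p/n$ in sparse linear regression.
Their proof first bounds the norm of the estimator through its optimality conditions and then estimates the error separately in two cases.
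This paper proves their theorem from a single comparison of objective values.
The norm of the estimator cancels, so it never has to be bounded, and no subgradients are needed.
The hypotheses are unchanged and the constants are smaller.
The same argument proves their theorem on group adversarial training.
\end{abstract}

\section{Introduction}

Adversarial training fits a model to the least favorable perturbation of each input.
For linear regression with samples $(\X_i,Y_i)\in\mathbb{R}^p\times\mathbb{R}$, $1\le i\le n$, and $\ell_\infty$-perturbations of magnitude $\delta\ge0$, the estimator is
\begin{equation}\label{problem}
\widehat\beta\in\underset{\beta}{\arg\min}\,F(\beta),\qquad
F(\beta)=\frac1n\sum_{i=1}^n\max_{\|\Delta\|_\infty\le\delta}\left((\X_i+\Delta)^\top\beta-Y_i\right)^2 .
\end{equation}

The main theorem of \citet[Theorem 2.3]{xie2024} is a deterministic bound on the prediction error of $\widehat\beta$ when the true parameter $\beta_\ast$ is $s$-sparse and the design satisfies the restricted eigenvalue condition.
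For Gaussian noise of bounded variance and bounded $\|\beta_\ast\|_2$, it gives the rate $s\log p/n$, which is within a logarithmic factor of the minimax rate \citep{raskutti2011}.

The corresponding bound for the LASSO takes a few lines.
The extra difficulty in \eqref{problem} is that the penalty $\|\beta\|_1$ is multiplied by the mean absolute residual, which also depends on $\beta$.
Bounding this residual from below by the triangle inequality leaves an error term proportional to $\|\widehat\beta\|_1$, and much of the original proof is spent on controlling that norm.

We show that this work can be omitted.
Comparing $F(\widehat\beta)$ with $F(\beta_\ast)$ produces a difference of two products, and we compare the products factor by factor.
This takes one line, inequality \eqref{product}, and it halves the coefficient of the troublesome term.
The term $\delta^2\|\widehat\beta\|_1^2$, which is already in the objective, then absorbs it.
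Everything else is the usual LASSO calculation.
Since the new step concerns only real numbers, it applies without change to group adversarial training.

\subsection{Related Work}

This subsection compares our argument with the closest earlier ones.

The theorems reproved here are due to \citet{xie2024}; we follow the numbering of the first arXiv version.
Their Lemma A.1 derives $\|\widehat\beta\|_1\le9\|\beta_\ast\|_1$ from the subgradient equation and the discriminant of a quadratic inequality.
They then start again from $F(\widehat\beta)\le F(\beta_\ast)$ and bound the error in two cases, both of which use the lemma and one of which solves a second quadratic inequality.
We keep their comparison of objective values and their cone estimate.
We remove the lemma and replace the two error estimates by one.
Remark \ref{why} explains the difference.

\citet[Theorem 2]{ribeiro2023} proved a bound of order $1/\sqrt n$ that does not require sparsity.
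The norm bound of Xie and Huo is adapted from that proof.
From this paper we use only the dual formulation, which is reproved below.

\citet{stefansson2026} study Wasserstein distributionally robust regression, which includes \eqref{problem} as a special case.
They also bound the norm of the estimator: for \eqref{problem}, their Lemma 2 gives $\|\widehat\beta\|_1\le C\|\beta_\ast\|_1$ with $C=3+n\delta\|\beta_\ast\|_1/\|\eps\|_1$, where $\eps$ is the noise vector.
The fast rate in their Theorem 3 involves $C$, an entrywise bound on the design, and a factor $s^2$.
It covers more estimators but, as stated, does not recover the bound of Xie and Huo.
We know of no earlier proof of that bound that avoids estimating $\|\widehat\beta\|_1$.

Our use of sparsity and restricted eigenvalues is the standard one for the LASSO \citep{bickel2009} and the group LASSO \citep{lounici2011}.
Writing the cone estimate as an inequality valid for every vector, as in \eqref{cone}, is also a known device; compare the compatibility factors of \citet{dalalyan2017}.

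\subsection{Notations and Preliminaries}

We write $\|\cdot\|_q$ for the $\ell_q$ norm.
For an index set $S$, the vector $v_S$ is the restriction of $v$ to $S$, and $S^c$ is the complement of $S$.
The design matrix $\X\in\mathbb{R}^{n\times p}$ has rows $\X_i^\top$, and $\Y=(Y_1,\dots,Y_n)^\top$.
The following is assumed throughout.

\begin{assumption}[Linear model]
We have $\Y=\X\beta_\ast+\eps$ with $\beta_\ast\in\mathbb{R}^p$ and $\eps\in\mathbb{R}^n$.
\end{assumption}

The two theorems are deterministic and hold for all $n$ and $p$.
Gaussian noise and column normalization enter only in Corollary \ref{gaussian}.

\subsection{Organization of this Paper}

Section \ref{sec:linf} states the main theorem and explains the simplification.
Section \ref{sec:group} treats group perturbations, and Section \ref{sec:disc} comments on the scope of the argument.
The appendix contains the proofs.
Appendix \ref{app:main}, together with the two-sentence proof of Proposition \ref{dual}, is the entire proof of the main theorem.

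\section{\texorpdfstring{$\ell_\infty$}{l-infinity}-Adversarial-Trained Linear Regression}\label{sec:linf}

We first put the objective in closed form and then state the error bound.

\subsection{Problem Formulation}

\begin{proposition}[Dual Formulation, Proposition 1 in \citealp{ribeiro2023}]\label{dual}
For every $\beta\in\mathbb{R}^p$,
\begin{equation}\label{expanded}
F(\beta)=\frac{\|\Y-\X\beta\|_2^2}{n}+2\delta\|\beta\|_1\frac{\|\Y-\X\beta\|_1}{n}+\delta^2\|\beta\|_1^2 .
\end{equation}
\end{proposition}

\begin{proof}
As $\Delta$ ranges over the ball $\|\Delta\|_\infty\le\delta$, the number $\Delta^\top\beta$ ranges over the interval $[-\delta\|\beta\|_1,\delta\|\beta\|_1]$.
The $i$th maximum in \eqref{problem} is therefore $(|\X_i^\top\beta-Y_i|+\delta\|\beta\|_1)^2$, and expanding the square gives \eqref{expanded}.
\end{proof}

\subsection{Convergence Analysis}

The condition on the design is the one used by \citet{xie2024}.

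\begin{assumption}[Restricted Eigenvalue Condition $\RE(s,3)$]
There is $\gamma=\gamma(s,3)>0$ such that $\|\X v\|_2\ge\gamma\sqrt n\,\|v\|_2$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$.
\end{assumption}

\begin{theorem}[Prediction Error of Adversarial Training]\label{main}
Suppose that
\begin{equation}\label{noise}
2\|\X^\top\eps\|_\infty\le\delta\|\eps\|_1,
\end{equation}
that $\beta_\ast$ is supported on a set $S$ with $|S|\le s$, and that $\X$ satisfies $\RE(s,3)$ with parameter $\gamma$.
Then every solution $\widehat\beta$ of \eqref{problem} satisfies
\begin{align}
\frac1{2n}\|\X(\widehat\beta-\beta_\ast)\|_2^2
&\le\delta^2\left(\frac{18s}{\gamma^2}\left(\frac{\|\eps\|_1}{n}\right)^2+19\|\beta_\ast\|_1^2\right)\label{sharper}\\
&\le3\delta^2s\max\left\{\frac9{\gamma^2}\left(\frac{\|\eps\|_1}{n}\right)^2,\,164\|\beta_\ast\|_2^2\right\}.\label{original}
\end{align}
\end{theorem}

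The bound \eqref{original} is Theorem 2.3 of \citet{xie2024}, with its original constants.
The smaller bound \eqref{sharper} is what our proof produces.

\begin{remark}\label{why}
We explain why no bound on $\|\widehat\beta\|_1$ is needed.
Let $E=\|\X(\widehat\beta-\beta_\ast)\|_2/\sqrt n$ and $a=\delta\|\widehat\beta\|_1$.
The comparison $F(\widehat\beta)\le F(\beta_\ast)$ has $E^2+a^2$ on its left side.
In the original proof, the middle term of \eqref{expanded} contributes $2aE$ to the right side.
Since $E^2-2aE+a^2$ vanishes at $a=E$, this does not control $E$ until $a$ has been bounded.
Inequality \eqref{product} contributes only $aE$, plus terms free of $a$, and $E^2-aE+a^2\ge\frac34E^2$ for every $a$.
\end{remark}

\begin{remark}
The proof does not require an exact minimizer.
If $F(\widehat\beta)\le F(\beta_\ast)+\eta$, then $\eta$ is added to the right side of \eqref{basic}, and hence to \eqref{sharper} and \eqref{original}.
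\end{remark}

With the perturbation magnitude chosen by Xie and Huo, the rate $s\log p/n$ follows from standard tail bounds, as in their Corollaries 2.4 and 2.6.

\begin{corollary}\label{gaussian}
Let $\beta_\ast$ and the fixed design $\X$ be as in Theorem \ref{main}.
Suppose that the columns of $\X$ have $\ell_2$ norm at most $\sqrt n$, that $\eps\sim\mathcal N(0,\sigma^2I_n)$, and that
\[
\delta=\frac{4}{\sqrt{2/\pi}-1/10}\sqrt{\frac{\log p}{n}} .
\]
Then, with probability at least $1-2/p-2\exp(-n/200)$,
\[
\frac1{2n}\|\X(\widehat\beta-\beta_\ast)\|_2^2\le33\,\frac{s\log p}{n}\left(\frac{15\sigma^2}{\gamma^2}+19\|\beta_\ast\|_2^2\right).
\]
\end{corollary}

\section{Group Adversarial Training}\label{sec:group}

This section applies the same argument with a group norm in place of the $\ell_1$ norm.

\subsection{Problem Formulation}

Partition $\{1,\dots,p\}$ into groups $G_1,\dots,G_L$ with weights $\omega_1,\dots,\omega_L>0$, and write $v^l=v_{G_l}$.
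For $J\subset\{1,\dots,L\}$, put
\[
G_J=\bigcup_{l\in J}G_l,\qquad N_J(v)=\sum_{l\in J}\frac{\|v^l\|_2}{\omega_l},\qquad W_J=\sum_{l\in J}\frac1{\omega_l^2},
\]
and let $N=N_{\{1,\dots,L\}}$.
The group estimator $\widetilde\beta$ of \citet{xie2024} minimizes
\[
\widetilde F(\beta)=\frac1n\sum_{i=1}^n\ \max_{\Delta:\ \max_l\omega_l\|\Delta^l\|_2\le\delta}\left((\X_i+\Delta)^\top\beta-Y_i\right)^2 .
\]
By the Cauchy--Schwarz inequality in each group and its equality case, $\Delta^\top\beta$ now ranges over $[-\delta N(\beta),\delta N(\beta)]$.
As in Proposition \ref{dual}, it follows that
\begin{equation}\label{groupexpanded}
\widetilde F(\beta)=\frac{\|\Y-\X\beta\|_2^2}{n}+2\delta N(\beta)\frac{\|\Y-\X\beta\|_1}{n}+\delta^2N(\beta)^2 .
\end{equation}

\subsection{Convergence Analysis}

\begin{assumption}[Group Restricted Eigenvalue Condition $\GRE(g,3)$]
There is $\kappa=\kappa(g,3)>0$ such that $\|\X v\|_2\ge\kappa\sqrt n\,\|v_{G_J}\|_2$ whenever $|J|\le g$ and $N_{J^c}(v)\le3N_J(v)$.
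\end{assumption}

\begin{theorem}[Prediction Error of Group Adversarial Training]\label{group}
Suppose that $2\|(\X^\top\eps)^l\|_2\le\delta\|\eps\|_1/\omega_l$ for every $l$, that $\beta_\ast$ is supported on $G_J$ with $|J|\le g$, and that $\X$ satisfies $\GRE(g,3)$ with parameter $\kappa$.
Then every minimizer $\widetilde\beta$ of $\widetilde F$ satisfies
\begin{align*}
\frac1{2n}\|\X(\widetilde\beta-\beta_\ast)\|_2^2
&\le\delta^2\left(\frac{18W_J}{\kappa^2}\left(\frac{\|\eps\|_1}{n}\right)^2+19N(\beta_\ast)^2\right)\\
&\le3\delta^2W_J\max\left\{\frac9{\kappa^2}\left(\frac{\|\eps\|_1}{n}\right)^2,\,164\|\beta_\ast\|_2^2\right\}.
\end{align*}
\end{theorem}

The last bound is Theorem 3.4 of \citet{xie2024}.

\section{Discussions}\label{sec:disc}

The quadratic term in \eqref{expanded} is of higher order in $\delta$, but it is what makes the proof short.
Once the middle term is estimated by \eqref{product}, the quadratic term removes all dependence on the size of the estimator.
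The argument relies on having both terms with their exact coefficients.
For this reason it does not immediately cover the Wasserstein problems of order strictly between $2$ and $\infty$ in \citet{stefansson2026}, and we make no claim about them.

\begin{thebibliography}{8}

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
\emph{The Annals of Statistics}, 37(4):1705--1732.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Dalalyan et~al.(2017)]{dalalyan2017}
Dalalyan, A.~S., Hebiri, M., and Lederer, J. (2017).
On the prediction performance of the Lasso.
\emph{Bernoulli}, 23(1):552--581.

\bibitem[Lounici et~al.(2011)]{lounici2011}
Lounici, K., Pontil, M., van~de Geer, S., and Tsybakov, A.~B. (2011).
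Oracle inequalities and optimal inference under group sparsity.
\emph{The Annals of Statistics}, 39(4):2164--2204.

\bibitem[Raskutti et~al.(2011)]{raskutti2011}
Raskutti, G., Wainwright, M.~J., and Yu, B. (2011).
Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.
\emph{IEEE Transactions on Information Theory}, 57(10):6976--6994.

\bibitem[Ribeiro et~al.(2023)]{ribeiro2023}
Ribeiro, A.~H., Zachariah, D., Bach, F., and Sch\"on, T.~B. (2023).
Regularization properties of adversarially-trained linear regression.
\emph{Advances in Neural Information Processing Systems}, 36. arXiv:2310.10807.

\bibitem[Stefansson et~al.(2026)]{stefansson2026}
Stefansson, E., V\"avinggren, D., and Ribeiro, A.~H. (2026).
Distributionally robust linear regression through the lens of adversarial training.
arXiv:2609.39449.

\bibitem[Xie and Huo(2024)]{xie2024}
Xie, Y. and Huo, X. (2024).
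High-dimensional (group) adversarial training in linear regression.
\emph{Advances in Neural Information Processing Systems}, 37. arXiv:2405.13940.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem \ref{main}}\label{app:main}

\begin{proof}
Let $v=\widehat\beta-\beta_\ast$ and $K=\delta\sqrt s/\gamma$, and write
\[
E=\frac{\|\X v\|_2}{\sqrt n},\qquad a=\delta\|\widehat\beta\|_1,\qquad b=\delta\|\beta_\ast\|_1,\qquad
m=\frac{\|\eps\|_1}{n},\qquad r=\frac{\|\eps-\X v\|_1}{n}.
\]
By \eqref{expanded}, the inequality $F(\widehat\beta)\le F(\beta_\ast)$ reads $E^2-\frac2n\eps^\top\X v+2ar+a^2\le2bm+b^2$.
By H\"older's inequality and \eqref{noise}, $\frac2n\eps^\top\X v\le\delta\|v\|_1m$.
Hence
\begin{equation}\label{basic}
E^2+a^2\le b^2+wm-2ar,\qquad\text{where } w:=\delta\|v\|_1+2b\le a+3b .
\end{equation}

We compare $wm$ with $2ar$ factor by factor.
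First, $m-r\le\|\X v\|_1/n\le E$.
Second, $\|\beta_\ast\|_1-\|\widehat\beta\|_1\le\|v_S\|_1-\|v_{S^c}\|_1$ because $\beta_\ast$ vanishes outside $S$, so
\begin{equation}\label{cone}
w-2a\le\delta\left(3\|v_S\|_1-\|v_{S^c}\|_1\right)\le3KE .
\end{equation}
The last step is trivial if the bracket is negative, and otherwise $\RE(s,3)$ gives $\|v_S\|_1\le\sqrt s\,\|v\|_2\le\sqrt s\,E/\gamma$.
Now $t=\min\{m,r\}$ satisfies $0\le t\le m$ and $m-t\le E$, so
\begin{equation}\label{product}
wm-2ar\le wm-2at=w(m-t)+(w-2a)t\le(a+3b)E+3KEm .
\end{equation}

Insert \eqref{product} into \eqref{basic} and use $xE\le x^2+E^2/4$ twice:
\begin{equation}\label{finish}
E^2+a^2\le b^2+aE+3(b+Km)E\le b^2+a^2+9(b+Km)^2+\frac{E^2}{2}.
\end{equation}
The terms $a^2$ cancel, leaving $E^2/2\le b^2+9(b+Km)^2\le18K^2m^2+19b^2$.
This is \eqref{sharper}.
It implies \eqref{original} because $\|\beta_\ast\|_1^2\le s\|\beta_\ast\|_2^2$ and $\frac{18}{9}+\frac{19}{164}<3$.
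\end{proof}

\section{Proof of Corollary \ref{gaussian}}

\begin{proof}
Each coordinate of $\X^\top\eps/n$ is a centered Gaussian variable with variance at most $\sigma^2/n$.
By the union bound, $\|\X^\top\eps\|_\infty/n\le2\sigma\sqrt{\log p/n}$ except with probability at most $2/p$.

If $Z$ is a standard Gaussian vector and $f$ is $\lambda$-Lipschitz for the $\ell_2$ norm, then $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge u)\le2\exp(-u^2/(2\lambda^2))$ for $u>0$ \citep[Theorem 5.6]{boucheron2013}.
Take $f(z)=\|z\|_1/n$, $\lambda=1/\sqrt n$ and $u=1/10$.
This shows that $\|\eps\|_1/n$ is within $\sigma/10$ of $\sigma\sqrt{2/\pi}$ except with probability at most $2\exp(-n/200)$.

Outside these two events, \eqref{noise} holds and $18(\|\eps\|_1/n)^2\le18(0.9\sigma)^2\le15\sigma^2$.
Since $\delta^2\le33\log p/n$ and $\|\beta_\ast\|_1^2\le s\|\beta_\ast\|_2^2$, the claim follows from \eqref{sharper}.
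\end{proof}

\section{Proof of Theorem \ref{group}}

\begin{proof}
Let $v=\widetilde\beta-\beta_\ast$, define $E$, $m$ and $r$ as in Appendix \ref{app:main}, and put
\[
a=\delta N(\widetilde\beta),\qquad b=\delta N(\beta_\ast),\qquad w=\delta N(v)+2b,\qquad K=\delta\sqrt{W_J}/\kappa .
\]
As before, $w\le a+3b$ and $m-r\le E$.
The hypothesis on $\delta$ gives
\[
\frac2n\eps^\top\X v\le\frac2n\sum_{l=1}^L\|(\X^\top\eps)^l\|_2\|v^l\|_2\le\delta N(v)\,m ,
\]
so \eqref{groupexpanded} and $\widetilde F(\widetilde\beta)\le\widetilde F(\beta_\ast)$ yield $E^2+a^2\le b^2+wm-2ar$.

Since $\beta_\ast$ vanishes outside $G_J$, we have $N(\beta_\ast)-N(\widetilde\beta)\le N_J(v)-N_{J^c}(v)$.
Therefore
\[
w-2a\le\delta\left(3N_J(v)-N_{J^c}(v)\right)\le3KE .
\]
The last step is again trivial if the bracket is negative.
Otherwise the Cauchy--Schwarz inequality and $\GRE(g,3)$ give $N_J(v)\le\sqrt{W_J}\,\|v_{G_J}\|_2\le\sqrt{W_J}\,E/\kappa$.

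These are all the inequalities used in \eqref{product} and \eqref{finish}.
Thus $E^2/2\le18K^2m^2+19b^2$, which is the first bound.
The second follows from $N(\beta_\ast)^2\le W_J\|\beta_\ast\|_2^2$ and $\frac{18}{9}+\frac{19}{164}<3$.
\end{proof}

\end{document}
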